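# Free and Paid Information in Auctions with Log-Concave Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract** An information seller offers an auctioneer a public signal about the item for sale, possibly after releasing another signal for free. The $n$ bidders have independent and identically distributed types, where a type lists a bidder's valuations in the different states of the world. The paper studies this market when the type distribution is log-concave. The number of states is arbitrary.

In a second-price auction without a reserve price, every public signal changes the expected revenue by at least $-3/(2n-1)$ times, and at most $3/2$ times, the increase in total surplus. For $n\ge3$, both constants are best possible. The bounds also hold for the heavier-tailed distributions of Caplin and Nalebuff, provided that the mean is finite.

It follows that free information, however often it is provided, adds to the seller's revenue at most a fraction $3/(2n+1)$ of the social value of knowing the state. The order $1/n$ is attained. With a centrally symmetric log-concave distribution, free information adds nothing.

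If the valuations are log-concave and independent across states, then with five or more bidders no public signal raises more revenue than revealing the state. This holds both without reserve prices and with optimal ones, and it fails with four bidders. Equivalently, with independent log-concave values for any number of goods, five bidders suffice for separate auctions to do at least as well as bundling.

# 1 Introduction

A seller of information may profit from giving some of it away. Milchtaich (2026) shows that this can happen only if the free information harms the buyer, who is then willing to pay more for further information. A buyer who faces a decision problem cannot be harmed in this way, but an auctioneer can. News about the item makes some bidders keener and others less keen, and it may widen the gap between the winner and the runner-up. A numerical example, due to Alkoby et al. (2017), shows that an information seller can exploit this.

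The example leaves open whether such exploitation is a substantial feature of auctions, and what the seller ends up selling. Both questions lead back to an older one: how does public information affect revenue when bidders react to it differently? The linkage principle of Milgrom and Weber (1982) does not apply, because the information changes the order of the bidders. The answer depends on their number.

**Example 1** There are two equally likely states. Each bidder's valuations in the two states are independent standard exponential variables. If the state is concealed, a bidder in a second-price auction bids their average. The expected revenues are as follows.[^1]

| Number of bidders | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| State revealed | 0.500 | 0.833 | 1.083 | 1.283 |
| State concealed | 0.625 | 0.912 | 1.105 | 1.251 |

Thus, the auctioneer would pay to have the state revealed to five bidders, but not to four.

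[^1]: The expected second-highest of $n$ independent draws is $\sum_{j=2}^n(-1)^j(j-1)\binom nj m_j$, where $m_j$ is the expected minimum of $j$ draws. With the state revealed, $m_j=1/j$. With the state concealed, $m_j=\frac12\int_0^\infty(1+s)^je^{-js}ds$, which is $5/8$, $13/27$, $103/256$ and $1097/3125$ for $j=2,3,4,5$.

It turns out that this example is a worst case. Whenever the valuations are log-concave and independent across states, five bidders are enough for full revelation to be optimal. With correlated valuations, no number of bidders is always enough. However, joint log-concavity still puts an exact limit on the harm that information can do.

Section 2 sets out the model, which allows for several identical units, and Section 3 discusses earlier work.

Section 4 expresses the effects of a signal through a single function, its profile. Section 5 proves the paper's main technical result, which restricts the shape of the profile.

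Theorem 1 in Section 6 derives from this the sharp bounds on the change in revenue. Theorem 2 in Section 7 applies them to free information.

Theorem 3 in Section 8 is the five-bidder result. Section 9 gives consequences for extortion and for bundling.

# 2 Model

The state of the world lies in a finite set $\Omega$ and has a commonly known prior $\mu_0$. An auctioneer sells $k\ge1$ identical units to $n>k$ risk-neutral bidders, each of whom wants one unit. The case of main interest is $k=1$.

A bidder's *type* is a vector $\theta\in\mathbb R^\Omega$, where $\theta(\omega)$ is his valuation in state $\omega$. Types are private and have a finite mean. They are identically distributed and are independent of one another and of the state. At a public posterior $\mu\in\Delta(\Omega)$, a bidder's valuation is $\mu\cdot\theta$.

The $k$ highest bidders win and pay the next highest bid, so bidding one's valuation is a dominant strategy. There is no reserve price unless one is mentioned. Let $u(\mu)$ be the expected revenue and $w(\mu)$ the expected *total surplus*, which is the sum of the $k$ highest valuations. The function $w$ is convex. With $\delta_\omega$ denoting certainty of state $\omega$, the *social value of information* is

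$$I=\sum_\omega\mu_0(\omega)w(\delta_\omega)-w(\mu_0).$$

The market for information is that of Milchtaich (2026). An *information seller* (IS) can commit to any signaling scheme, whose outcome is seen by the auctioneer and the bidders. He can charge the auctioneer the resulting expected increase in $u$. The supremum of his revenue from a single sale is $v(\mu_0)$, where $v=\operatorname{cav}u-u$ and cav denotes the concave envelope. If he first sends a free signal, the supremum is $\operatorname{cav}v(\mu_0)$. The difference is his *gain from free information*.

Theorems 1 and 2 use an assumption weaker than log-concavity, which is familiar from Caplin and Nalebuff (1991).

**Condition CN** The type distribution has a density $h$ on the affine hull of its support such that $h^{-1/(d+1)}$ is convex, where $d$ is the dimension of that hull.

Here $h^{-1/(d+1)}=\infty$ where $h=0$, and point masses are allowed. Every log-concave distribution satisfies CN, including the normal distributions and the uniform distributions on convex bodies. So do the multivariate Student distributions with a finite mean. By a theorem of Borell (1975), the image of a distribution satisfying CN under any affine map also satisfies CN.

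# 3 Related literature

The auction model is that of Alkoby et al. (2017) and Milchtaich (2026, Section 10), except that signals may be random and types need not be discrete. Those papers establish by example that free information can be profitable.

Board (2009) identifies the effect of information on the order of the bidders. He shows that it lowers revenue with two bidders and, under suitable conditions, raises it with sufficiently many. Ganuza and Penalva (2010) obtain related results for privately supplied information, and Chen et al. (2026) find that disclosure can lower revenue when bidders' preferences are opposed. Theorem 1 gives bounds that hold for every number of bidders and are uniform over signals and over a large class of distributions.

Emek et al. (2014) and Bro Miltersen and Sheffet (2012) study revenue-maximizing public signals, which amount to fractional bundling of the states. The former show that finding such a signal is NP-hard in general, and Badanidiyuru et al. (2018) give a constant-factor approximation under distributional assumptions. Theorem 3 gives a condition under which full revelation is exactly optimal. The situation is different when the auctioneer controls each bidder's information about his own valuation. Pooling the highest valuations is then optimal (Bergemann et al. 2022).

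The comparison between separate and bundled auctions goes back to Palfrey (1983). Chakraborty (1999) finds, under a regularity condition, a critical number of bidders that depends on the distribution. Ibragimov and Walden (2010) make the comparison for classes of symmetric distributions. Theorem 3 requires neither symmetry nor identically distributed goods, and its threshold does not depend on the distributions.

The closest mathematical result is the convexity of the floating bodies of symmetric convex bodies (Meyer and Reisner 1991), which Bobkov (2010) extended to symmetric measures. It says that the upper quantiles of $\mu\cdot\theta$ are convex in $\mu$. Proposition 3 below is essentially an application of that theorem. Without symmetry the quantiles need not be convex, and Proposition 2 is a sharp substitute.

# 4 Signals

A signal splits a belief $\mu$ into finitely many posteriors $\mu_s$, with probabilities $\lambda_s$ such that $\sum_s\lambda_s\mu_s=\mu$. Its effect on revenue is $\Delta u=\sum_s\lambda_su(\mu_s)-u(\mu)$. Its effect on total surplus, $\Delta w\ge0$, is defined similarly.

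For an integrable random variable $X$, let $q_X$ be the nonincreasing quantile function, so that $q_X(P)$ is distributed as $X$ when $P$ is uniform on $(0,1)$. Put

$$Q_X(p)=\int_0^pq_X(z)\,dz=\min_c\big\{pc+\mathbb E(X-c)^+\big\}.\tag{1}$$

The minimum is attained at $c=q_X(p)$. The second expression shows that $Q_X(p)$ is convex in $X$. The *profile* of the signal is the function

$$G(p)=\sum_s\lambda_sQ_{\mu_s\cdot\theta}(p)-Q_{\mu\cdot\theta}(p).$$

It is the gain in surplus per capita when the top fraction $p$ of a large population is served. The profile is nonnegative and absolutely continuous, and $G(0)=G(1)=0$. Since $Q_{-X}(p)=Q_X(1-p)-\mathbb EX$, replacing $\theta$ with $-\theta$ changes it to $G(1-p)$. Adding a constant vector to $\theta$ does not change it.

Let $\beta$ be the probability density on $(0,1)$ that is proportional to $p^{k-1}(1-p)^{n-k-1}$.

**Proposition 1** For every type distribution and every signal,

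$$\Delta w=n\int_0^1G\beta\,dp,\tag{2}$$

$$\Delta u=n\int_0^1pG'\beta\,dp=n\int_0^1G\beta\Big[(n-k-1)\frac p{1-p}-k\Big]dp.\tag{3}$$

*Proof.* Write the valuations as $q(P_1),\dots,q(P_n)$, where $q=q_{\mu\cdot\theta}$ and the *ranks* $P_i$ are independent and uniform. Break ties by rank. A bidder wins if his rank is below the $k$th smallest of the other ranks, which has density $\beta$. If that rank is $p$, he wins with probability $p$ and then pays $q(p)$. Hence

$$u(\mu)=n\int_0^1p\,q_{\mu\cdot\theta}(p)\beta(p)\,dp,\qquad w(\mu)=n\int_0^1Q_{\mu\cdot\theta}(p)\beta(p)\,dp.\tag{4}$$

This gives (2) and the first equality in (3). The second follows by integration by parts, as $-(p\beta)'/\beta$ is the expression in brackets. ■

Without a restriction on the types, $G$ can be concentrated on any short interval. This happens when the signal separates two rare types that were tied and changes no other comparison. For every $n\ge k+2$, the ratio $\Delta u/\Delta w$ can therefore be arbitrarily close to $-k$, or arbitrarily large. Competition alone does not protect the auctioneer.

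# 5 The shape of the profile

**Proposition 2** Under CN, the profile of every signal is such that $G(p)/(1-p)^{3/2}$ is nondecreasing and $G(p)/p^{3/2}$ is nonincreasing on $(0,1)$.

*Proof.* The second assertion is the first one applied to $-\theta$. By Jensen's inequality, the first one follows if, for all $0<p<p'<1$, the function

$$\frac{Q_{\mu\cdot\theta}(p')}{(1-p')^{3/2}}-\frac{Q_{\mu\cdot\theta}(p)}{(1-p)^{3/2}}\tag{5}$$

is convex in $\mu$. Along a line of posteriors, $\mu\cdot\theta=X+tY$, where the pair $(X,Y)$ satisfies CN.

Call a density $g$ on $\mathbb R^2$ *smooth* if it is a positive Schwartz function and $g^{-1/3}$ is strictly convex. By the approximation in Appendix B, it suffices to consider pairs with a smooth density. Smoothness is preserved by invertible affine maps, so it suffices to examine the second derivative of (5) at $t=0$.

Let $f$ and $F$ be the density and the distribution function of $X$, and put

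$$c(x)=\mathbb E[Y\mid X=x],\qquad A(x)=\int(y-c(x))^2g(x,y)\,dy.$$

The quantile $q_t=q_{X+tY}(p)$ solves $\int\int_{q_t-ty}^\infty g\,dx\,dy=p$. Implicit differentiation shows that its derivative at $t=0$ is $c(q_0)$. By (1),

$$\frac{d}{dt}Q_{X+tY}(p)=\int y\int_{q_t-ty}^\infty g\,dx\,dy,$$

and therefore[^2]

$$\frac{d^2}{dt^2}\Big|_{t=0}Q_{X+tY}(p)=\int y\,(y-c(q_0))\,g(q_0,y)\,dy=A(q_X(p)).\tag{6}$$

Since $F(q_X(p))=1-p$, it remains to show that $A/F^{3/2}$ is nonincreasing, that is,

$$A'F\le\tfrac32Af.\tag{7}$$

By translation, it is enough to prove (7) at $x=0$ with $c(0)=0$. Subtracting a multiple of $X$ from $Y$ leaves $A$, $f$, $F$ and $c(0)$ unchanged. By continuity, the multiple can be chosen so that each of the two quadrants in the half-plane $x<0$ has probability $F(0)/2$. Let

$$m=\int_0^\infty y\,g(0,y)\,dy=\int_{-\infty}^0|y|\,g(0,y)\,dy.$$

Lemma A1 in Appendix A, applied to $g(-x,y)$ and to $g(-x,-y)$, gives

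$$A'(0)=\int y^2g_x(0,y)\,dy\le2\cdot\frac{2m^2}{F(0)/2}=\frac{8m^2}{F(0)}.$$

Lemma A2, applied to the conditional distribution of $Y$ given $X=0$, gives $(2m)^2\le\frac34A(0)f(0)$. These two inequalities imply (7). ■

[^2]: Formula (6) is a form of Dupin's classical formula for floating bodies. Gouriéroux et al. (2000) give the corresponding formulas for the derivatives of quantiles.

# 6 How much can information change the revenue?

Define

$$\kappa=\frac{3k}{2(n-k)+1}.$$

For a single item, $\kappa=3/(2n-1)$.

**Theorem 1** Under CN, every public signal, at every belief, satisfies

$$-\kappa\,\Delta w\le\Delta u\le\tfrac32\,\Delta w.\tag{8}$$

Equivalently, $u+\kappa w$ and $\frac32w-u$ are convex. If $n\ge k+2$, neither constant can be improved, even with two states and types that are uniformly distributed on a triangle.

*Proof.* By Proposition 2, $pG'\le\frac32G$ almost everywhere. The upper bound follows from (2) and (3).

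For the lower bound, let $b(p)$ be the expression in brackets in (3). Under the density proportional to $(1-p)^{3/2}\beta$, the mean of $p/(1-p)$ is $k/(n-k+\frac12)$, so the mean of $b$ is $-\kappa$. Both $b$ and $G/(1-p)^{3/2}$ are nondecreasing, and so they are nonnegatively correlated. Thus,

$$\Delta u+\kappa\Delta w=n\int_0^1\frac{G}{(1-p)^{3/2}}\,(b+\kappa)\,(1-p)^{3/2}\beta\,dp\ge0.$$

Sharpness is shown by the next example. ■

**Example 2** Let $(X,Y)$ be uniform on the triangle $|y|\le x\le1$. There are two equally likely states, and $\theta=(X+\tau Y,X-\tau Y)$ with $0<\tau<1$. A posterior gives the valuation $X+tY$ for some $|t|\le\tau$, and the prior corresponds to $t=0$. The distribution of $X+tY$ is triangular and depends only on $|t|$. For $t\ge0$, with $p_t=2t/(1+t)$,

$$q_{X+tY}(p)=\begin{cases}1+t-\sqrt{2t(1+t)p}&p\le p_t\\[2pt] \sqrt{(1-t^2)(1-p)}&p\ge p_t.\end{cases}\tag{9}$$

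The profile of full revelation therefore satisfies

$$G(p)=\tfrac23\big(1-\sqrt{1-\tau^2}\big)(1-p)^{3/2},\qquad p\ge p_\tau.\tag{10}$$

By Proposition 2, the right-hand side is an upper bound for $p<p_\tau$. As $\tau\to0$, the normalized profile thus converges boundedly to $(1-p)^{3/2}$, and $\Delta u/\Delta w\to-\kappa$.

For the types $(2,2)-\theta$, the limit is $p^{3/2}$. If $n\ge k+2$, then $\beta(1)=0$, and integration by parts gives $-\int p^{3/2}(p\beta)'=\frac32\int p^{3/2}\beta$. Hence $\Delta u/\Delta w\to3/2$.

The upper bound in (8) means that the bidders together never lose more than half of what society gains. The lower bound means that full revelation is nearly optimal. Any signal can be followed by revealing the state, so no signal yields more than $\kappa I$ above the revenue from full revelation.

# 7 The gain from free information

Milchtaich (2026, Section 11.2) also considers repeating the cycle of free and paid signals against a buyer who treats each purchase as the last. For general utility functions, the IS's revenue from doing so may be unbounded. The next theorem covers this possibility too.

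**Theorem 2** Under CN, the gain from free information is at most

$$\frac{3k}{2n+1}\,I.$$

The same bound holds for the excess over $v(\mu_0)$ of the IS's total expected revenue from any number of cycles. For $k=1$, there are two-state log-concave examples in which a single free signal gains $\big(\frac29+o(1)\big)I/n$ as $n\to\infty$.

*Proof.* Consider any finite sequence of signals, each of which may depend on the earlier outcomes. Let $R$ be the total expected increase in $u$ at the paid steps, which is the IS's revenue. Let $N$ be the total expected decrease in $u$ at the free steps. Let $W_{\rm paid}$ and $W_{\rm free}$ be the corresponding expected increases in $w$.

The signals together form a single signal, so $R-N\le v(\mu_0)$ and $W_{\rm paid}+W_{\rm free}\le I$. By Theorem 1, applied at each step, the excess $e=R-v(\mu_0)$ satisfies

$$e\le N\le\kappa W_{\rm free},\qquad e\le R\le\tfrac32W_{\rm paid}.$$

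Therefore, $I\ge(1/\kappa+2/3)\,e=\frac{2n+1}{3k}\,e$.

For the last assertion, take Example 2 with $k=1$ and $\tau=15/(4n^2)$, and regard $u$ as a function of $t$. At $p=2ty\le p_t$, the first expression in (9) exceeds the second by $t(1-\sqrt y)^2+O(t^2)$. In this range, $\beta=n(1+O(1/n))$. Since $\int_0^1y(1-\sqrt y)^2dy=1/30$, formula (4) gives

$$u(t)=\sqrt{1-t^2}\,u(0)+\big(\tfrac2{15}+o(1)\big)n^2|t|^3$$

uniformly in $|t|\le\tau$. Also, $u(0)\to1$. Hence, uniformly in $|z|\le15/4$,

$$n^4\big(u(z/n^2)-u(0)\big)\longrightarrow-\tfrac12z^2+\tfrac2{15}|z|^3.$$

The limit is nonpositive. It is zero at $z=0$ and at both endpoints, and its minimum is $-25/24$, at $z=\pm5/2$. A single sale thus earns $o(n^{-4})$. A free signal that leads to $z=\pm5/2$, followed by a sale of the state, earns $(25/24+o(1))n^{-4}$. By (2) and (10), $I=(1+o(1))n\tau^2/3=(75/16+o(1))n^{-3}$. The ratio is $(2/9+o(1))/n$. ■

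## 7.1 Symmetric types

The triangle in Example 2 is skewed. Under CN, some asymmetry is necessary for any gain.

**Proposition 3** Suppose that the type distribution satisfies CN and is symmetric about a point. Then $u$ is convex if $n\ge2k+1$ and concave if $n\le2k+1$. In either case, there is no gain from free information, at any prior and with any number of cycles.

*Proof.* We may take the center of symmetry to be the origin. Then $G(p)=G(1-p)$. We claim that $G$ is nondecreasing on $(0,1/2]$. This is the floating-body theorem cited in Section 3, and the following short proof is included for completeness.

By (6) and Appendix B, it suffices to show that, for a smooth symmetric density, the even function $A$ is quasiconcave. Put

$$A_\pm(x,y)=\int_0^\infty r^2g(x,y\pm r)\,dr,$$

so that $A(x)=\min_y(A_++A_-)(x,y)$, with the minimum at $y=c(x)$. The reciprocal of the integrand is convex in $(x,y,r)$, because $z^3/r^2$ is convex in $(z,r)$ and increasing in $z$ for $z,r>0$. Integrating out one variable from a function with a convex reciprocal gives a quasiconcave function (Borell 1975, Brascamp and Lieb 1976). Thus, $A_+$ and $A_-$ are quasiconcave.

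Let $x_0<x<x_1$. Rotating a line about $(x,c(x))$, we find points $(x_0,y_0)$ and $(x_1,y_1)$ on it at which $A_+$ has the same value. Then

$$A(x)\ge\min_iA_+(x_i,y_i)+\min_iA_-(x_i,y_i)=\min_i(A_++A_-)(x_i,y_i)\ge\min_iA(x_i),$$

which proves the claim.

By (3), $\Delta u$ is a positive multiple of

$$\int_0^{1/2}G'(p)\big[p^k(1-p)^{n-k-1}-(1-p)^kp^{n-k-1}\big]dp,$$

and the expression in brackets has the sign of $n-2k-1$. In the notation of the proof of Theorem 2, convexity of $u$ gives $N\le0$ and concavity gives $R\le0$. In both cases, $e\le0$. ■

# 8 Which information is sold?

Example 2 shows that, however many bidders there are, the auctioneer may prefer no information to full information. Independence across states rules this out.

Let $u^*(\mu)$ be the expected revenue when the auctioneer sets an optimal reserve price after the signal. If $\mu\cdot\theta$ has a log-concave density, this is the revenue of the optimal auction for these valuations (Myerson 1981).

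**Theorem 3** Suppose that the valuations $\theta(\omega)$, $\omega\in\Omega$, are independent and have log-concave densities, not necessarily identical. If $n\ge4k+1$, then for every $\mu$

$$u(\mu)\le\sum_\omega\mu(\omega)u(\delta_\omega)\qquad\text{and}\qquad u^*(\mu)\le\sum_\omega\mu(\omega)u^*(\delta_\omega).$$

Consequently, revealing the state maximizes the expected revenue among all public signals, and it is an optimal paid signal for the IS at every belief. For a single item, the required number of bidders, five, is the smallest possible for each inequality.

The proof relies on a second restriction on the profile. Throughout, $L=\ln(1/p)$.

**Proposition 4** Let $X$ and $Y$ be independent with log-concave densities, and let $G=Q_X+Q_Y-Q_{X+Y}$. Then

$$pG'(p)\ge\Big(1-\frac4{3L}\Big)G(p),\qquad0<p\le\tfrac12.\tag{11}$$

*Proof.* Fix $p$ and put $\eta=\big(1-\frac4{3L}\big)/p$. Since $L/(1-p)\ge2\ln2>4/3$,

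$$-\frac1{1-p}\le\eta\le\frac1p.\tag{12}$$

With $T(X)=q_X(p)-\eta Q_X(p)$, we have to show that

$$D(X,Y):=T(X)+T(Y)-T(X+Y)\ge0.$$

*Step 1: exponential variables are the worst case.* We compare $X$ with a tangent exponential variable, a device from reliability theory (Barlow and Proschan 1975). Write $X=\alpha(Z)$, where $Z$ is standard exponential and $\alpha(z)=q_X(e^{-z})$. A log-concave density has a nondecreasing hazard rate, so $\alpha$ is strictly increasing and concave. Let

$$\phi(z)=\alpha(L)+\alpha'(L)(z-L)-\alpha(z).$$

This function is nonnegative and convex and it vanishes at $L$. Write $\phi=\phi_++\phi_-$, where $\phi_+=\phi\,1_{z>L}$ is nondecreasing and $\phi_-=\phi\,1_{z<L}$ is nonincreasing. Below, these functions are evaluated at $Z$.

For $0\le t\le1$, the variable $X_t=X+t\phi(Z)$ is a continuous, strictly increasing function of $Z$, and $X_1$ is a shifted exponential variable. The quantile $q_{X_t}(p)$ does not depend on $t$, and the derivative of $Q_{X_t}(p)$ is $\mathbb E\phi_+$.

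Let $S=X_t+Y$ and $s=q_S(p)$. The density of $Y$ is bounded and has at most two discontinuities. By dominated convergence, $\Pr(X_t+Y>c)$ is continuously differentiable in $(c,t)$. The density of $S$ is positive at $s$. Implicit differentiation and (1) therefore give

$$\frac{ds}{dt}=\mathbb E[\phi\mid S=s],\qquad\frac d{dt}Q_S(p)=p\,\mathbb E[\phi\mid S>s].$$

It follows that

$$\frac d{dt}D(X_t,Y)=-\eta(1-p)\,\mathbb E[\phi_+\mid S\le s]+\eta p\,\mathbb E[\phi_-\mid S>s]-\mathbb E[\phi_++\phi_-\mid S=s].$$

Since $Y$ has a log-concave density, the conditional distributions of $Z$ given $S$ have the monotone likelihood ratio property. They are thus stochastically increasing in $S$, so

$$\mathbb E[\phi_+\mid S\le s]\le\mathbb E[\phi_+\mid S=s],\qquad\mathbb E[\phi_-\mid S>s]\le\mathbb E[\phi_-\mid S=s].$$

By (12), the derivative is nonpositive. Hence $D(X,Y)\ge D(X_1,Y)$. The same argument can now be applied to $Y$. As shifts do not affect $D$, we may assume that $X$ and $Y$ are exponential, with rates $a$ and $b$.

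*Step 2: the exponential case.* The survival function $\bar F$ of $S=X+Y$ satisfies

$$\bar F''+(a+b)\bar F'+ab\bar F=0.\tag{13}$$

Its hazard rate $h$ therefore satisfies $h'=(a-h)(b-h)$ and $h(0)=0$, and increases toward $\min\{a,b\}$. Let $p$ vary, with $s=q_S(p)$ and $h=h(s)$. Integrating (13) from $s$ to infinity gives $\mathbb E(S-s)^+=p(a+b-h)/(ab)$. Since $q_X(p)=L/a$ and $Q_X(p)=p(L+1)/a$, and similarly for $Y$,

$$G-pG'=\frac{ph}{ab}.$$

Equivalently, $d(G/p)/dL=h/(ab)$, so $abG/p=\int_0^Lh\,dL$. Inequality (11) thus becomes

$$4\int_0^Lh\,dL\ge3hL.\tag{14}$$

Put $\xi=h/a$ and $\zeta=h/b$, both in $(0,1)$, and let $c_j=\sum_{i=0}^j\xi^i\zeta^{j-i}$. As $dL=h\,dh/((a-h)(b-h))$, expansion in powers of $h$ gives

$$L=\xi\zeta\sum_{j\ge0}\frac{c_j}{j+2},\qquad\int_0^Lh\,dL=h\,\xi\zeta\sum_{j\ge0}\frac{c_j}{j+3}.$$

Hence (14) is equivalent to

$$\sum_{j\ge2}\frac{(j-1)c_j}{(j+2)(j+3)}\ge\frac16.\tag{15}$$

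If $\xi\zeta\ge0.36$, the inequality of the means gives $c_j\ge(j+1)0.6^j$. The terms $j=2,\dots,5$ in (15) then add up to more than $0.19$.

If $\xi\zeta<0.36$, then $c_1=\xi+\zeta\le1+\xi\zeta<1.36$. Since $L\ge\ln2$,

$$\sum_{j\ge2}\frac{c_j}{j+2}>\frac{\ln2}{0.36}-\frac12-\frac{1.36}3>0.97.$$

As $(j-1)/(j+3)\ge1/5$ for $j\ge2$, the sum in (15) again exceeds $0.19$. ■

*Proof of Theorem 3.* Let $G$ be the profile of full revelation at $\mu$. With $X_\omega=\mu(\omega)\theta(\omega)$,

$$G=\sum_\omega Q_{X_\omega}-Q_{\sum_\omega X_\omega}.$$

Convolution preserves log-concavity. Adding the nonzero variables $X_\omega$ one at a time therefore expresses $G$ as a sum of functions covered by Proposition 4, so $G$ satisfies (11). The vector $\theta$ is log-concave, so Proposition 2 applies too. Define the continuous function

$$\gamma(p)=\begin{cases}pL^{4/3}&p\le1/2\\ C(1-p)^{3/2}&p\ge1/2,\end{cases}\qquad C=\sqrt2\,(\ln2)^{4/3}=0.8675\ldots$$

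The two propositions together say that $H=G/\gamma$ is nondecreasing on $(0,1)$. In particular, $G'\ge H\gamma'$, where $\gamma'(1/2)$ denotes the right derivative.

For $0<r\le1$, consider setting the reserve price, at each posterior, so that a bidder meets it with probability $r$. The case $r=1$ is that of no reserve price. In the proof of Proposition 1, the threshold rank $p$ is then replaced by $\min\{p,r\}$. Revealing the state therefore changes the revenue by $nJ_r(G)$, where, with $B(r)=\int_r^1\beta$,

$$\begin{aligned}J_r(G)&=\int_0^rpG'\beta\,dp+rG'(r)B(r)\\&=-\int_0^rG\,(p\beta)'\,dp+r\big[G(r)\beta(r)+G'(r)B(r)\big].\end{aligned}\tag{16}$$

For $r=1$, only the integrals are present. It suffices to show that $J_r(G)\ge0$ for all $r$. The case $r=1$ gives the assertion about $u$. The assertion about $u^*$ follows by using, in every state, the $r$ that is optimal at $\mu$.

Let $p_1=e^{-4/3}$, which exceeds $1/4$. On $(0,p_1]$, we have $\gamma'\ge0$ and hence $G'\ge0$. This settles the case $r\le p_1$.

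Suppose that $r>p_1$. The function $p\beta$ increases up to $p_0=k/(n-1)\le1/4$ and then decreases. As $H$ is nondecreasing,

$$-G\,(p\beta)'\ge-H(p_0)\,\gamma\,(p\beta)'.$$

Next, $n\ge4k+1$ implies that $\beta/\sqrt{1-p}$ is nonincreasing on $[1/4,1)$, so $B(r)\le\frac23(1-r)\beta(r)$. By (12) and the definition of $\gamma$, we have $\gamma'/\gamma\ge-3/(2(1-p))$ everywhere. Thus, $\gamma\beta+\gamma'B\ge0$ at $r<1$, and at that point

$$G\beta+G'B\ge H(r)(\gamma\beta+\gamma'B)\ge H(p_0)(\gamma\beta+\gamma'B).$$

By (16), $J_r(G)\ge H(p_0)J_r(\gamma)$. The last factor no longer involves the type distribution. Appendix C shows that it is nonnegative.

Finally, Example 1 shows that the inequality for $u$ can fail when $k=1$ and $n\le4$. Add $1$ to all the valuations in that example. The virtual valuations in each state are then nonnegative, so $u^*(\delta_\omega)=u(\delta_\omega)$, while $u^*(\mu_0)\ge u(\mu_0)$. The inequality for $u^*$ therefore fails too. ■

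Log-concavity cannot be dropped. Let $k=1$, and suppose that in each of two equally likely states the valuation is independently $1$ with probability $\epsilon$ and $0$ otherwise. For any fixed $n$, concealing the state doubles the revenue in the limit $\epsilon\to0$.

For $k>1$, the threshold $4k+1$ is not claimed to be exact, but the coefficient $4$ cannot be lowered to $3.5$. In Example 1, $G'(p)<0$ exactly when $p(1+2L)>1$, which holds at $p=2/7$. If $k\to\infty$ and $n/k\to3.5$, then $\beta$ concentrates at that point, and $\Delta u$ is eventually negative by (3).

# 9 Variations

## 9.1 Extortion

The IS may threaten to release a harmful signal unless the auctioneer pays. His revenue is then $(\operatorname{cav}u+\operatorname{cav}(-u))(\mu_0)$, which in general may exceed what free information achieves (Milchtaich 2026, Section 11.1).

**Proposition 5** Under CN, the gain from extortion over a single sale is at most $\kappa I$, and the constant is best possible. Under the assumptions of Theorem 3, extortion and free information yield the same revenue at every prior.

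*Proof.* The gain from extortion is the supremum of $-\Delta u$ over all signals. The first assertion thus follows from Theorem 1 and Example 2. Under the assumptions of Theorem 3, $\operatorname{cav}u$ is linear, and so $\operatorname{cav}v=\operatorname{cav}u+\operatorname{cav}(-u)$. ■

## 9.2 Bundling

The states can be reinterpreted as different goods. Concealing the state then corresponds to selling the goods together.

**Corollary** Suppose that several goods are sold to at least five additive bidders, whose value vectors are independent and identically distributed. Suppose that the values of the different goods are independent and have log-concave densities. Then separate second-price auctions raise at least as much expected revenue as second-price auctions for the bundles in any partition of the goods. The same holds if each good or bundle is sold by its optimal auction. Both statements can fail with four bidders.

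*Proof.* For each bundle, apply Theorem 3 with $\mu$ uniform on its goods, and multiply the inequality by their number. The counterexamples are those in the proof of that theorem. ■

# Appendix A Two inequalities

The first inequality is proved by sweeping a quadrant with line segments at a prescribed rate. The method is in the spirit of the transport and localization proofs of inequalities of Brunn–Minkowski type (see Lovász and Simonovits 1993).

**Lemma A1** Let $g$ be a smooth density. Let $M$ be the probability of the quadrant $x,y>0$, let $g_0(y)=g(0,y)$, and let $m=\int_0^\infty yg_0(y)\,dy$. Then

$$-\int_0^\infty y^2g_x(0,y)\,dy\le\frac{2m^2}M.$$

*Proof.* For $y>0$ and $\sigma\in\mathbb R$, let $N(y,\sigma)$ be the probability of the set $\{(x,z):x>0,\ 0<z<y-\sigma x\}$. This function is continuously differentiable and has a negative derivative in $\sigma$. It falls from $M$ to $0$ as $\sigma$ runs through $\mathbb R$. Fix $0<M'<M$. There is then a continuously differentiable function $\sigma(y)$ such that

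$$N(y,\sigma(y))=\frac{M'}m\int_0^yzg_0(z)\,dz.\tag{17}$$

Differentiation gives

$$\frac{M'}m\,yg_0(y)=\int_{x>0,\ \sigma x<y}(1-\sigma'x)\,g(x,y-\sigma x)\,dx.\tag{18}$$

Define $\tau$, $a$ and $b$, as functions of $y$, by

$$3\tau g_0=-g_x(0,y)+\sigma g_0',\qquad a=\tau+\frac\sigma y,\qquad b=\tau+\sigma'.$$

The convex function $x\mapsto g(x,y-\sigma x)^{-1/3}$ lies above its tangent at $0$. Hence

$$g(x,y-\sigma x)\le g_0(y)(1+\tau x)^{-3}\quad\text{whenever }1+\tau x>0.\tag{19}$$

We claim that

$$(2a+b)\,y\le\frac{2m}{M'}.\tag{20}$$

We may assume that $2a+b>0$, so that $a$ or $b$ is positive. Restricting the integral in (18) to $\sigma'x<1$ can only increase it. On the remaining range,

$$1+\tau x=(1-\sigma x/y)+ax=(1-\sigma'x)+bx>0.$$

Apply (19) and substitute $z=x/(1+\tau x)$ to get

$$\frac{M'}m\,y\le\int_{z>0,\ az<1,\ bz<1}(1-bz)\,dz.$$

If $b\ge a$, this integral is $1/(2b)$, and its product with $2a+b$ is at most $3/2$. If $b<a$, it is $(2a-b)/(2a^2)$, and the product is $2-b^2/(2a^2)$. This proves (20).

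By the definitions and (20),

$$-y^2g_x(0,y)=(2a+b)y^2g_0-(y^2\sigma g_0)'\le\frac{2m}{M'}\,yg_0-(y^2\sigma g_0)'.$$

Integration over $[\epsilon,K]$ gives

$$-\int_\epsilon^Ky^2g_x(0,y)\,dy\le\frac{2m^2}{M'}+\epsilon^2\sigma(\epsilon)g_0(\epsilon)-K^2\sigma(K)g_0(K).$$

For large $K$, we have $N(K,0)>M'$, and so $\sigma(K)>0$. For small $\epsilon$, the right-hand side of (17) is of exact order $\epsilon^2$, whereas $N(\epsilon,\sigma)\le\epsilon^2\max g/(2\sigma)$ for $\sigma>0$. Thus, $\sigma(\epsilon)$ is bounded above. Let $\epsilon\to0$ and $K\to\infty$, and then $M'\to M$. ■

The second inequality is proved by the standard method of counting sign changes (Karlin and Novikoff 1963).

**Lemma A2** Let $Y$ have mean zero, a finite variance and a positive density $h$ on $\mathbb R$ such that $h^{-1/3}$ is strictly convex. Then $(\mathbb E|Y|)^2\le\frac34\mathbb EY^2$.

*Proof.* By scaling and reflection, assume that $\mathbb E|Y|=1/2$ and $P:=\Pr(Y>0)\le1/2$. Since $\mathbb E|Y|=2\operatorname{Cov}(Y,1_{Y>0})$, the Cauchy–Schwarz inequality gives $(\mathbb E|Y|)^2\le4P(1-P)\mathbb EY^2$. This settles the case $P\le1/4$.

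Otherwise, let $t=2-4P\in[0,1)$. Let $Z$ have the density $(1-tz)/2$ on $[-1,1]$, and put $\tilde Y=Z/(1-tZ)$. Direct integration gives

$$\mathbb E\tilde Y=0,\qquad\mathbb E|\tilde Y|=\tfrac12,\qquad\Pr(\tilde Y>0)=P,\qquad\mathbb E\tilde Y^2=\int_0^1\frac{z^2\,dz}{1-t^2z^2}\ge\frac13.$$

The density $\tilde h$ of $\tilde Y$ is $\frac12(1+ty)^{-3}$ on a bounded interval and zero elsewhere. The difference $h-\tilde h$ is positive outside that interval. It has at most two zeros inside, because $\tilde h^{-1/3}$ is affine there. It therefore changes sign at most four times.

On each half-line, $y>0$ and $y<0$, the difference is orthogonal to $1$ and to $y$, so it changes sign at least twice. It thus changes sign exactly twice on each half-line, at points $y_1$ and $y_2$, and is negative between them. The integral of $(y-y_1)(y-y_2)(h-\tilde h)$ over the half-line is nonnegative, and it equals that of $y^2(h-\tilde h)$. Hence $\mathbb EY^2\ge\mathbb E\tilde Y^2\ge1/3$. ■

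# Appendix B Approximation by smooth densities

**Lemma B1** Every distribution on $\mathbb R^2$ that has a finite mean and satisfies CN is a limit of distributions with smooth densities, in the sense of weak convergence together with convergence of the first absolute moment. If it is symmetric about the origin, they can be chosen symmetric too.

Under such convergence, the quantile functions of $X+tY$ converge in $L^1$, so $Q_{X+tY}(p)$ converges for all $t$ and $p$. The convexity assertions in Sections 5 and 7.1 therefore pass to the limit.

*Proof.* The convergence is metrizable, so the approximation may be done in stages. A point mass is a limit of normal distributions. Conditioning on a convex set preserves CN. A distribution on a line may therefore be assumed, in suitable coordinates, to have a density $V(x)^{-2}$ on a bounded interval, with $V$ convex and bounded. It is then the limit, as $\epsilon\to0$, of the planar densities proportional to $(V(x)+|y|/\epsilon)^{-3}$. These satisfy CN and have finite means.

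It remains to treat a planar density $V^{-3}$, with $V$ convex and lower semicontinuous. By conditioning, we may assume that $V=\infty$ outside a disc $|z|\le K$. The minimum of $V$ is positive, since otherwise convexity would make $V^{-3}$ nonintegrable near a zero.

Let $U_j$ be the convex $j$-Lipschitz function $\inf_{z'}\{V(z')+j|z-z'|\}$, convolved with a symmetric mollifier of radius $j^{-2}$. Put

$$V_j(z)=U_j(z)+e^{j(|z|^2-K^2)}.$$

Then $V_j$ is strictly convex and $V_j^{-3}$ is a positive Schwartz function. The functions $V_j^{-3}$ converge to $V^{-3}$ almost everywhere and are bounded by a fixed multiple of $e^{-3|z|^2}$. After normalization, dominated convergence gives the assertion. Every stage can be carried out symmetrically. ■

# Appendix C The comparison function

**Lemma C1** If $n\ge4k+1$ and $p_1<r\le1$, then $J_r(\gamma)\ge0$.

*Proof.* With $\rho=p\gamma'$, we have $J_r(\gamma)=\int_0^1\rho(\min\{p,r\})\beta(p)\,dp$. For $p<1/2$,

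$$\rho=pL^{1/3}\big(L-\tfrac43\big),\qquad\frac{d\rho}{dL}=pL^{-2/3}\big(-L^2+\tfrac83L-\tfrac49\big).$$

The derivative is positive for $\ln2\le L\le4/3$. At $p=1/2$, the function $\rho$ jumps down. From there on it equals $-\frac32Cp\sqrt{1-p}$. Thus, $\rho$ is positive before $p_1$, decreases on $[p_1,2/3]$ and has its minimum at $2/3$. With $\bar\rho(p)=\rho(\min\{p,2/3\})$, it follows that $J_r(\gamma)\ge\int_0^1\bar\rho\beta$.

Let $\psi(p)=p(1-p)^3$. Then $\beta$ is a positive multiple of $(\psi^k/p)(1-p)^{n-4k-1}$. The last factor is positive and nonincreasing, and $\bar\rho$ changes sign once, from positive to negative. It therefore suffices to show that $\int_0^1\bar\rho\,\psi^k/p\ge0$, that is,

$$\int_0^1\gamma'\psi^k\,dp\ge\int_{2/3}^1(\rho-\bar\rho)\frac{\psi^k}p\,dp.\tag{21}$$

Put $\psi_0=\psi(2/3)=2/81$. The right-hand side of (21) is at most

$$\psi_0^{k-1}\cdot\frac{3C}2\int_{2/3}^1\Big(\frac2{3\sqrt3}-p\sqrt{1-p}\Big)(1-p)^3dp=\frac{\sqrt3\,C}{792}\,\psi_0^k<0.002\,\psi_0^k.$$

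For the left-hand side, consider the ratio $\gamma/\psi^{3/5}$. On $(0,1/2)$, its derivative has the sign of

$$\chi(p)=L-\frac{20(1-p)}{3(2+7p)}.$$

Since $\chi'=-1/p+60/(2+7p)^2$, the minimum of $\chi$ on $(0,1/2]$ is at $(16-\sqrt{60})/49$ or at $1/2$. Its values there are $0.037\ldots$ and $0.087\ldots$, so the ratio is increasing on $(0,1/2]$. Its value at $1/4$, where $\psi$ peaks, is $c=1.490\ldots$. On $[1/2,1)$,

$$\frac\gamma{\psi^{3/5}}=C\big(p^2(1-p)\big)^{-3/10}\ge C\,(27/4)^{3/10}>1.53.$$

Integration by parts, together with $\int_0^1\psi^{3/5}(\psi^k)'=0$, gives

$$\int_0^1\gamma'\psi^k\,dp=\int_0^1\big(\gamma-c\psi^{3/5}\big)\big(-\psi^k\big)'\,dp.$$

Both factors on the right are negative before $1/4$ and positive after it. On $[1/2,2/3]$, the first one exceeds $0.03\,\psi_0^{3/5}>0.003$. The integral is therefore at least

$$0.003\big(16^{-k}-\psi_0^k\big)\ge0.003\big(\tfrac{81}{32}-1\big)\psi_0^k>0.004\,\psi_0^k,$$

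which proves (21). ■
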